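\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathtt{topic}}
\newcommand{\mask}{\texttt{[MASK]}}
\newcommand{\tw}{\tilde{w}}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Why Does Optimal Attention Favor the Same Topic:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topic models are among the few data distributions for which the optimal weights of a
transformer can be described explicitly. Li, Li and Risteski (2023) gave such a description
for one layer trained by masked language modeling. Their analysis culminates in a theorem
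that places the optimal ratio of same-topic to different-topic attention between
$\lambda_1(\tau-1)$ and $\lambda_2T$, where each document uses $\tau$ of the $T$ topics.
We give a short proof of this theorem, with its stated constants and fewer assumptions.
The prediction of the network is an affine combination of just two vectors, and as a result
the loss is asymptotically a constant plus two squares. Making both squares vanish identifies
the optimal ratio to leading order. We also give short proofs of the two companion theorems,
on the token embeddings and the value matrix, so that no earlier result is assumed.
\end{abstract}

\section{INTRODUCTION}

Trained transformers \citep{vaswani,devlin} tend to give similar embeddings to words of the
same topic, and to let such words attend to each other. \citet{llr}, henceforth LLR, explained
this for a one-layer network and a special case of Latent Dirichlet Allocation \citep{blei}.
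Their Theorem~1 describes the optimal embeddings under uniform attention, and their Theorem~2
the optimal value matrix. Their Theorem~3 freezes this value matrix and bounds the optimal
attention weights. It is the hardest of the three and our main target. We prove all three,
and keep their numbering.

The original proof of Theorem~3 works in coordinates. It tabulates the attention output in
eight cases, expands the loss for three kinds of query, and compares the resulting rational
function over three ranges of the attention ratio. We observe that the frozen value matrix
was \emph{chosen} to map the histogram of the masked document to that of the original one.
This fact gives the prediction in one line, and the loss then follows from orthogonality.
No table, expansion or division into ranges is needed, and the conclusion becomes sharper.

\section{OVERVIEW OF RESULTS}

\subsection{Uniform attention reduces to one equation per topic}

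Under uniform attention the network is an affine function of the masked histogram. It is
optimal exactly when it returns the original histogram. Imposing this one topic at a time
gives all optima (Lemma~\ref{lem:uniform}), and both companion theorems follow.

\begin{theorem*}[Embeddings and value matrix, informal]
Under uniform attention, the Gram matrix of the optimal embeddings has larger average entries
within topics than across topics. The optimal value matrix of least norm takes one value on
all same-topic pairs and a smaller value on all different-topic pairs.
\end{theorem*}

The formal statements are Theorems~\ref{thm:emb} and~\ref{thm:value}. They are proved in
Appendices~\ref{app:lemma}--\ref{app:value}.

\subsection{Topic-wise attention reduces to two squares}

Extra attention to the topic of the query moves the prediction along a line, from the
histogram of the document towards the query's column of the value matrix. When a document has
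many topics, its histogram has negligible norm, so only the distance traveled matters.
A query that masking left intact is best served by one particular distance, and a randomly
substituted query by distance zero. This gives two squares, which can vanish together in the
limit.

\begin{theorem*}[Attention weights, informal]
With the value matrix frozen as above, the optimal ratio of average same-topic attention to
different-topic attention is asymptotic to the number of topics in a document, divided by the
probability that masking overwrites a token.
\end{theorem*}

The formal statement is Theorem~\ref{thm:attn}. It is proved in Appendix~\ref{app:attn}.

\section{PROBLEM SETUP}

The setting is that of LLR, written in vector notation.

\subsection{Topic models}

The tokens are the words $1,\dots,Tv$ and the symbol $\mask=0$. Their one-hot vectors are
$e_0,\dots,e_{Tv}$. Let $\tp(i)=\lceil i/v\rceil$, and write $i\in t$ if $\tp(i)=t$. Thus each
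topic $t\in[T]$ has $v$ words, and \mask{} is alone in its class. Define
\[
\pi_t=\frac1v\sum_{i\in t}e_i\quad(t\in[T]),\qquad
\bar\pi=\frac1T\sum_{t=1}^T\pi_t,\qquad
\one=\sum_{i=1}^{Tv}e_i=Tv\,\bar\pi .
\]
A document selects a uniformly random set $S\subset[T]$ of $\tau$ topics and draws its words
from
\[
p=\frac1\tau\sum_{t\in S}\pi_t .
\]
We take $1\le\tau<T$. This is implicit in LLR: if $\tau=T$, the data do not depend on how words
are grouped into topics.

\subsection{Training objective}

Fix $p_m,p_c,p_r\in(0,1)$ with $p_c+p_r<1$. Each position is selected for prediction with
probability $p_m$. The word $w$ at a selected position is the \emph{label}, and the token $\tw$
shown there is the \emph{query}. The query is $w$ with probability $p_c$, an independent
uniform word with probability $p_r$, and \mask{} otherwise. An arbitrary position is therefore
kept, resampled or hidden with respective probabilities
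\[
a=1-(1-p_c)p_m,\qquad r=p_mp_r,\qquad m=p_m(1-p_c-p_r),\qquad a+r+m=1 .
\]

\begin{assumption}[Infinitely long documents]\label{as:long}
Frequencies within a document equal the corresponding probabilities. In particular, its
histogram is $p$ before masking and $q=ap+r\bar\pi+me_0$ after masking.
\end{assumption}

This assumption is in force throughout. If $f$ is the prediction at a selected position, the
squared loss is
\[
L=\E\,\|f-e_w\|^2 ,
\]
where the expectation is over $S$, the label $w\sim p$, and the query.

\subsection{Transformer network architecture}

The network has one attention head, a value matrix $W^V$, a bias $b$, and an embedding
$W^E\in\R^{d\times(Tv+1)}$ tied to the prediction head. Let $k(i,\tw)$ be the exponential of
the score that the key and query matrices $W^K,W^Q$ assign to key $i$ and query $\tw$.
Collecting the positions that hold the same token, the prediction is
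\begin{equation}\label{eq:model}
f=(W^E)^\top W^VW^E\;\frac{\sum_i k(i,\tw)\,q_i\,e_i}{\sum_i k(i,\tw)\,q_i}+b .
\end{equation}
\emph{Uniform attention} means $W^K=W^Q=0$. Then $k\equiv1$ and the fraction equals $q$.

\section{OPTIMAL TOKEN EMBEDDINGS ENCODE THE TOPICS}

We begin with the case in which only the embedding is trained.

\begin{theorem}[Optimal token embedding]\label{thm:emb}
Let attention be uniform, $W^V=I$, $b=-(r/a)\bar\pi$ and $d\ge T$. Then $L$ attains its minimum
over $W^E$. An embedding is optimal if and only if there are $u_0,\dots,u_{Tv}\in\R$ such that
$E=(W^E)^\top W^E$ satisfies, for every token $i\in\{0,\dots,Tv\}$ and topic $t\in[T]$,
\[
E_{i0}=-\Bigl(\frac1m-1\Bigr)u_i,\qquad
\sum_{l\in t}E_{il}=
\begin{cases}
u_iv+1/a,& i\in t,\\
u_iv,& i\notin t.
\end{cases}
\]
\end{theorem}

\begin{remark}
The bias is $-r/(aTv)$ on words and $0$ on \mask{}, as in the proof of LLR. They leave $d$
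unspecified in the statement and use $d=Tv+1$ in the proof. The condition $d\ge T$ loses
nothing, since the conclusion forces $E$ to have rank at least $T$.
\end{remark}

Appendix~\ref{app:emb} proves the theorem and the claim about the rank.

\section{OPTIMAL SELF-ATTENTION ENCODES THE TOPICS}

Now let $W^E=I$ and $b=0$. Following LLR, we optimize in two stages: first $W^V$ under uniform
attention, then the attention weights with $W^V$ frozen.

\subsection{Optimal $W^V$ in Stage 1}

\begin{theorem}[Optimal value matrix]\label{thm:value}
Let attention be uniform, and put $c_1=\frac{r}{amTv}$, $c_2=\frac1m-1$ and $c_3=\frac1a$.
As $\lambda\downarrow0$, the unique minimizer of $L(W^V)+\lambda\|W^V\|_F^2$ converges to the
matrix $W^*$ with columns
\begin{equation}\label{eq:columns}
W^*e_0=\frac{c_2c_3-c_1Tv}{c_2^2+Tv}\,\one,\qquad
W^*e_l=c_3\,\pi_{\tp(l)}-\frac{c_1c_2+c_3}{c_2^2+Tv}\,\one\quad(l\ge1).
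\end{equation}
Moreover, $W^*q=p$ for every document.
\end{theorem}

Thus row $0$ vanishes, and same-topic entries exceed different-topic entries by $c_3/v$.
The proof is in Appendix~\ref{app:value}.

\subsection{Optimal attention weights in Stage 2}

\begin{assumption}[Attention pattern]\label{as:pattern}
There are $\alpha,\beta>0$ such that, up to a common factor, $k(i,\tw)$ equals $\beta$ if
$i=\tw$, equals $\alpha$ if $i\ne\tw$ and $\tp(i)=\tp(\tw)$, and equals $1$ otherwise.
\end{assumption}

\begin{assumption}[Asymptotic regime]\label{as:regime}
We have $\tau\to\infty$ and $\tau=o(T)$. The masking probabilities are fixed, with
$p_m<\frac12$.
\end{assumption}

\begin{theorem}[Optimal attention weights]\label{thm:attn}
Let $W^V=W^*$. Under Assumptions~\ref{as:long}--\ref{as:regime}, let $(\alpha,\beta)$ minimize
$L$, and put $\gamma=\frac{v-1}{v}\alpha+\frac1v\beta$. Then
\[
\frac{\gamma}{\tau}\longrightarrow\frac1{1-a}=\frac1{(1-p_c)p_m}.
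\]
In particular, eventually
\[
\lambda_1(\tau-1)<\gamma<\lambda_2T,\qquad\text{where}\quad
\lambda_1=\frac{(a+r)(2-a)}{2a},\quad \lambda_2=100\Bigl(\frac ar+1\Bigr).
\]
\end{theorem}

\begin{remark}
The second display is the conclusion of Theorem~3 of LLR, with the same constants. They also
assume $p_c=p_r$ and $v>(1/a+1)^2+1$. We need neither, and $v$ may vary with $T$.
\end{remark}

\begin{remark}
For $p_m=0.15$ and $p_c=p_r=0.1$, as in \citet{devlin}, the interval is roughly
$(0.58(\tau-1),\,5867\,T)$, while the limit gives $\gamma\approx7.4\,\tau$.
\end{remark}

The proof is in Appendix~\ref{app:attn}, where we also check that minimizers exist.

\section{RELATED WORKS}

The closest work is LLR, and we know of no other proof of their theorems. Besides the model and
the statements, we take several ideas from them: reducing uniform attention to the prediction
of $p$, comparing documents that differ in one topic, passing to the optimum of least norm,
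using the parameter $\gamma$, and treating intact and substituted queries separately.
The bias--variance decomposition and the vanishing-penalty limit of ridge regression are
textbook facts. What we add is the identity~\eqref{eq:line}, the resulting two-square
formula~\eqref{eq:squares}, and the limit of $\gamma/\tau$.

On the statistical side, \citet{arora} infer topic proportions by applying a linear inverse to
a word histogram, which is the role $W^*$ plays here. \citet{tosh} and \citet{luo} show that
self-supervised objectives reveal information about the topic posterior. \citet{wibisono}
interpret bidirectional attention as a mixture of experts with one expert per position.
Our identity is in the same spirit, with Stage 1 optimality collapsing the mixture to two terms.

On the optimization side, a two-stage view of attention appears in \citet{snell}.
More recently, \citet{im} describe how token associations form early in training on natural
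text, through the leading terms of the gradients. These works concern training trajectories,
whereas the theorems here concern minimizers.

\section{DISCUSSION}

\subsection{Where does the constant come from?}

Masking shrinks the document's signal by the factor $a$, so Stage 1 learns to amplify it by
$1/a$. An intact query that attended only to its own topic would then overshoot. It should give
that topic the share $a$ of its attention, that is, odds $a/(1-a)$. The topic fills about
$a/\tau$ of the masked document, so the actual odds are about $\gamma a/\tau$. Equating the two
gives $\gamma\approx\tau/(1-a)$.

\subsection{Does the treatment of the mask token matter?}

We use Assumption~\ref{as:pattern} for all tokens, and we use the exact matrix $W^*$, as the
statement of LLR prescribes. The calculation in their appendix uses slightly different
conventions. In particular, it leaves \mask{} keys out of the softmax normalization.
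Remark~\ref{rem:conventions} shows that the same proof applies to that reading: the limit is
multiplied by $a+r$, and the stated interval still holds.

Their calculation also ends with the lower constant $(a+r)(2a-1)/(2a)$, which is smaller than
the $\lambda_1$ in their statement. Our proof gives the stated $\lambda_1$ under both readings.

\section{CONCLUSION}

The three theorems follow from one linear equation for uniform attention and one interpolation
identity for topic-wise attention. We have kept the idealizations of LLR, namely infinite
documents, disjoint topics and stagewise optimization. It would be interesting to know whether
an equally short argument survives when topics share words.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{LEMMA ON UNIFORM ATTENTION}\label{app:lemma}

\begin{lemma}\label{lem:uniform}
Fix $b$ and consider the prediction $f=Wq+b$. A matrix $W$ minimizes $L$ if and only if
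$Wq+b=p$ for every $S$. This holds if and only if, for some $u\in\R^{Tv+1}$,
\begin{equation}\label{eq:optima}
W\pi_t=\frac{\pi_t}{a}+u\quad(t\in[T]),\qquad
mWe_0=-(1-m)u-\frac ra\bar\pi-b .
\end{equation}
\end{lemma}

\begin{proof}
Put $z_t=W\pi_t-\pi_t/a$. Substituting the definition of $q$ gives
\[
Wq+b-p=\frac a\tau\sum_{t\in S}z_t+\frac rT\sum_{t=1}^Tz_t+\frac ra\bar\pi+mWe_0+b .
\]
Suppose this vanishes for all $S$. Since $1\le\tau<T$, for any topics $t\ne t'$ some $S$
contains $t$ but not $t'$. Exchanging them shows $z_t=z_{t'}$. Calling the common value $u$ and
using $a+r=1-m$, we get \eqref{eq:optima}. Conversely, \eqref{eq:optima} makes the display
vanish, and it has solutions because $e_0,\pi_1,\dots,\pi_T$ are linearly independent.

Finally, $\E[e_w\mid S]=p$ gives $L=\E\|Wq+b-p\|^2+\E\|e_w-p\|^2$. So these solutions are
exactly the minimizers.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:emb}: OPTIMAL TOKEN EMBEDDING}\label{app:emb}

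\begin{proof}
Here $f=Eq+b$. For the given bias, \eqref{eq:optima} becomes
\[
E\pi_t=\pi_t/a+u,\qquad Ee_0=-(1/m-1)u ,
\]
and the coordinates of these equations are the conditions in the theorem. The embedding with
rows $\sqrt{v/a}\,\pi_t^\top$ for $t\in[T]$, padded with zero rows, satisfies them with $u=0$.
So the minimum over all matrices is attained by a Gram matrix, and Lemma~\ref{lem:uniform}
characterizes the optimal embeddings.
\end{proof}

The same equations give $E(\pi_t+\frac{m}{1-m}e_0)=\pi_t/a$ for all $t$, so they force $E$ to
have rank at least $T$.

\section{PROOF OF THEOREM~\ref{thm:value}: OPTIMAL VALUE MATRIX}\label{app:value}

\begin{proof}
By Lemma~\ref{lem:uniform} with $b=0$, a matrix $W$ minimizes $L$ exactly when, for some $u$,
its column $0$ is $-(c_1\one+c_2u)$ and its $v$ columns in each topic $t$ have mean
$c_3\pi_t+u$. For such a matrix,
\[
\|W\|_F^2\ \ge\ \|c_1\one+c_2u\|^2+v\sum_{t=1}^T\|c_3\pi_t+u\|^2 ,
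\]
with equality exactly when the columns within each topic coincide. The right side is strictly
convex in $u$, with gradient $2(c_2^2+Tv)u+2(c_1c_2+c_3)\one$. Setting the gradient to zero
gives \eqref{eq:columns}. Hence $W^*$ is the unique minimizer of $L$ of least norm, and
$W^*q=p$ by the lemma.

For $\lambda>0$ the penalized loss is strongly convex, so it has a unique minimizer
$W_\lambda$. Comparison with $W^*$ gives
\[
0\le L(W_\lambda)-L(W^*)\le\lambda\bigl(\|W^*\|_F^2-\|W_\lambda\|_F^2\bigr).
\]
Thus $\|W_\lambda\|_F\le\|W^*\|_F$, and every limit point as $\lambda\downarrow0$ minimizes
$L$. Each limit point is therefore $W^*$, and so $W_\lambda\to W^*$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:attn}: OPTIMAL ATTENTION WEIGHTS}\label{app:attn}

\begin{proof}
Steps 1 and 2 hold for all $\alpha,\beta\ge0$. Their error terms are uniform in $\alpha$,
$\beta$, $v$, the document and the query. We may assume $\tau\ge2$.

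\medskip\noindent\textbf{Step 1: the prediction lies on a line.}
Write $\sum_ik(i,\tw)q_ie_i=q+\delta$. The vector $\delta$ is supported on the class of $\tw$.
Since $q$ is constant on that class, the entries of $\delta$ sum to
\[
x=\begin{cases}
x_{\rm in}:=(\gamma-1)(a/\tau+r/T),&\tp(\tw)\in S,\\
x_{\rm out}:=(\gamma-1)\,r/T,&\tp(\tw)\in[T]\setminus S,\\
(\beta-1)\,m,&\tw=0 .
\end{cases}
\]
The columns of $W^*$ within a class coincide, so $W^*\delta=xW^*e_{\tw}$. Also $W^*q=p$.
Hence \eqref{eq:model} reads
\begin{equation}\label{eq:line}
f=\frac{p+xW^*e_{\tw}}{1+x}=(1-s)\,p+s\,W^*e_{\tw},\qquad s=\frac{x}{1+x}.
\end{equation}
Since $\tau\ge2$ and $m<\frac12$, we have $x\ge-\frac12$, and so $|s|\le1$. Write
$s_{\rm in}$ and $s_{\rm out}$ for the values of $s$ at $x_{\rm in}$ and $x_{\rm out}$.

\medskip\noindent\textbf{Step 2: the loss is a constant plus two squares.}
Use the norm $\|z\|_v=\sqrt v\,\|z\|$. In this norm the $\pi_t$ are orthonormal, so
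$\|p\|_v=\tau^{-1/2}$ and $\|\bar\pi\|_v=T^{-1/2}$ both tend to zero. The multiples of
$\one=Tv\bar\pi$ in \eqref{eq:columns} are bounded multiples of $\bar\pi$, because $c_1Tv$,
$c_2$ and $c_3$ are constants. So \eqref{eq:line} gives, in this norm,
\[
f=\frac sa\,\pi_{\tp(\tw)}+o(1)\quad\text{if }\tw\ne0,\qquad f=o(1)\quad\text{if }\tw=0 .
\]
The vector $e_w-\pi_{\tp(w)}$ is orthogonal to the span of the $\pi_t$, which contains $f$.
Therefore
\[
v\,\|f-e_w\|^2=(v-1)+\|f-\pi_{\tp(w)}\|_v^2 .
\]
The last term is bounded. Up to $o(1)$, it equals $(1-s_{\rm in}/a)^2$ for an intact query and
$1$ for \mask{}. A resampled query has its topic outside $S$ with probability $1-\tau/T\to1$,
and the term then equals $1+(s_{\rm out}/a)^2+o(1)$. Averaging with the weights $p_c$,
$1-p_c-p_r$ and $p_r$ gives
\begin{equation}\label{eq:squares}
vL=v-p_c+p_c\Bigl(1-\frac{s_{\rm in}}a\Bigr)^2+p_r\Bigl(\frac{s_{\rm out}}a\Bigr)^2+o(1).
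\end{equation}

\medskip\noindent\textbf{Step 3: both squares can vanish.}
At $\alpha=\beta=\tau/(1-a)$ we have $x_{\rm in}\to a/(1-a)$ and $x_{\rm out}\to0$. So
$s_{\rm in}\to a$, $s_{\rm out}\to0$, and both squares tend to zero. A minimizer does at least
as well, so by \eqref{eq:squares} it too has $s_{\rm in}\to a$. Equivalently,
\[
(\gamma-1)\Bigl(\frac a\tau+\frac rT\Bigr)=\frac{s_{\rm in}}{1-s_{\rm in}}
\longrightarrow\frac a{1-a},
\]
which gives $\gamma/\tau\to1/(1-a)$.

Since $a>\frac12$, we have $\lambda_1<\frac32(a+r)<2<1/(1-a)$, so eventually
$\gamma>\lambda_1(\tau-1)$. Since $\gamma=O(\tau)=o(T)$, eventually $\gamma<\lambda_2T$.
\end{proof}

The next two remarks are not needed for the proof.

\begin{remark}[Minimizers exist]
Fix a sufficiently late instance in the asymptotic regime. As $\gamma\to\infty$ we have
$s_{\rm in}\to1$, so by \eqref{eq:squares} all large $\gamma$ are worse than the comparison
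point of Step 3. By continuity, $L$ attains its minimum over $\alpha,\beta\ge0$, and Step 3
shows that $\gamma>1$ there. If $v=1$, then $\beta=\gamma$ and $\alpha$ is irrelevant.
If $v\ge2$, pass to the pair with the same $\gamma$ and with $\beta=1$, which has $\alpha>0$.
By \eqref{eq:line}, word queries are unaffected, and a \mask{} query now predicts $p$, the
conditional mean of its label. So the minimum is attained at a positive pair.
\end{remark}

\begin{remark}[The conventions in the appendix of LLR]\label{rem:conventions}
Their calculation differs from \eqref{eq:model} in three ways.
\begin{enumerate}
\item It treats the loss at \mask{} queries as independent of $(\alpha,\beta)$. This changes
only the constant term of \eqref{eq:squares}.
\item It replaces $W^*$ by the map
$y\mapsto\frac1a\bigl(\sum_{l\ge1}y_l\pi_{\tp(l)}-r\bar\pi\bigr)$. On probability vectors this
differs from $W^*y$ by a bounded multiple of $\bar\pi$, which the $o(1)$ in Step 2 absorbs.
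\item It gives \mask{} keys no attention. For a word query, \eqref{eq:line} becomes
\[
f=\frac{p-mW^*e_0+xW^*e_{\tw}}{a+r+x}.
\]
Here $x\ge-1/\tau$ and $\|p-mW^*e_0\|_v\to0$, so \eqref{eq:squares} holds with $s=x/(a+r+x)$.
\end{enumerate}
Step 3, with the comparison point $\alpha=\beta=(a+r)\tau/(1-a)$, then gives
$\gamma/\tau\to(a+r)/(1-a)$. This limit exceeds $2(a+r)>\lambda_1$, so the interval of
Theorem~\ref{thm:attn} holds under these conventions too.
\end{remark}

\end{document}
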